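# A direct approach to the eigenvalues of variable metric updates

Claude

*Autonomous unpublished manuscript*

A short proof is given of Fletcher's theorem on the convex class of updating formulae. For a quadratic function with positive definite hessian, and a positive definite approximation to the inverse hessian, each ordered eigenvalue of the scaled approximation lies after an update between its previous value and 1. The whole class is treated at once by comparing quadratic forms on a hyperplane. No interlacing theorem or inverse updating formula is needed, and nothing is assumed beyond the existence of an orthonormal basis of eigenvectors for a symmetric matrix.

## 1. Motivation

This paper concerns the behaviour of variable metric methods on a quadratic function of $n$ variables whose hessian $G$ is positive definite. All matrices are real, and positive definite matrices are understood to be symmetric. Such a method holds a positive definite approximation $H$ to $G^{-1}$. After a step $\delta\ne0$, which changes the gradient by $\gamma=G\delta$, it replaces $H$ by

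$$H^*=H+\frac{\delta\delta^T}{\delta^T\gamma}-\frac{H\gamma\gamma^TH}{\gamma^TH\gamma}+\phi vv^T,\qquad v=(\gamma^TH\gamma)^{1/2}\left(\frac{\delta}{\delta^T\gamma}-\frac{H\gamma}{\gamma^TH\gamma}\right).\tag{1}$$

This is the family of Broyden (1967), in the form given by Fletcher (1970, equation (8)). The values $\phi=0$ and $\phi=1$ give the formulae now called DFP and BFGS, and the values $0\le\phi\le1$ make up the *convex class*.

The quality of $H$ may be judged from $K=G^{1/2}HG^{1/2}$, whose eigenvalues all equal 1 exactly when $H=G^{-1}$. The main theorem of Fletcher (1970, Theorem 3, which includes his Theorems 1 and 2) is that every member of the convex class has what he calls Property 1. Whatever steps are taken, each ordered eigenvalue of $K$ either stays where it is or moves towards 1 without passing it. No linear search is involved. The result is now standard (see Nocedal and Wright, 2006, Section 6.3).

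Fletcher's proof takes three stages, $\phi=0$, then $\phi=1$, then the values between, and each depends on the interlacing theorem for corrections of rank one. The approach taken here is to start from the eigenvectors of the *new* matrix. Any of these whose eigenvalue is not 1 lies in a certain hyperplane, and there the quadratic form of the correction reduces to a single square. Section 2 makes this calculation, and Section 3 relates the argument to earlier work. The formal statements and the rest of the proof are in Section 4, which relies only on Section 2.

## 2. The formula on a hyperplane

Rescaling $\delta$ and $\gamma$ together does not alter $H^*$, so $z=G^{1/2}\delta$ may be taken to be a unit vector. Put $a=z^TKz>0$. Then $\delta^T\gamma=1$, $G^{1/2}H\gamma=Kz$ and $\gamma^TH\gamma=a$, so that $K^*=G^{1/2}H^*G^{1/2}$ is the symmetric matrix

$$K^*=K+zz^T-\frac{Kzz^TK}{a}+\phi a\Bigl(z-\frac{Kz}{a}\Bigr)\Bigl(z-\frac{Kz}{a}\Bigr)^T.\tag{2}$$

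Since $z-Kz/a$ is orthogonal to $z$, it follows that

$$K^*z=z.\tag{3}$$

If $u$ is orthogonal to $z$, and $b=z^TKu$, then (2) gives

$$u^TK^*u=u^TKu-(1-\phi)\,b^2/a.\tag{4}$$

Now let $w=u-(b/a)z$, a vector which depends linearly on $u$. Expansion gives $w^TKw=u^TKu-b^2/a$ and $w^Tw=u^Tu+b^2/a^2$. Hence for $0\le\phi\le1$ and every $u$ orthogonal to $z$,

$$w^TKw\;\le\;u^TK^*u\;\le\;u^TKu,\qquad w^Tw\ge u^Tu.\tag{5}$$

Geometrically, $u$ is the shortest vector on the line $u+tz$ in the Euclidean norm, and $w$ is the shortest in the norm defined by $K$. The lower bound on $u^TK^*u$ comes from $\phi\ge0$, and the upper bound from $\phi\le1$.

## 3. Earlier proofs

The simplest complete proof previously known to me is Fletcher's own. It quotes the rank one interlacing theorem from Wilkinson (1965, pp. 94–98) and proceeds as follows.

(i) For $\phi=0$, interlacing is applied to a singular intermediate matrix. Its zero eigenvalue is replaced by 1, and the new eigenvalues are then paired with the old according to their position relative to 1.

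(ii) For $\phi=1$, the updating formula is inverted, stage (i) is applied to the inverse, and reciprocals are taken.

(iii) For $0<\phi<1$, interlacing is used again to place each eigenvalue between its values at the two ends.

A variant could be assembled from Cauchy's interlacing theorem for $\phi=1$, the interlacing of Schur complements (Smith, 1992) for $\phi=0$, and Weyl's monotonicity theorem. This would still have three stages, and would still have to fit the eigenvalue 1 into an interlaced list. For $\phi=1$, interlacing results for updates along several directions are given by Gratton, Sartenaer and Tshimanga (2011).

The closest argument in spirit is that of Rodomanov and Nesterov (2021, Lemma 2.1). Working with approximations to $G$, they use matrix inequalities to show that the convex class preserves any positive interval which contains both 1 and the relative eigenvalues. They treat the two extreme formulae separately and then average. This controls only the largest and smallest eigenvalues, and averaging does not by itself preserve bounds on the others. For instance $\operatorname{diag}(3,1,1)$ and $\operatorname{diag}(1,3,1)$ both have middle eigenvalue 1, whereas their mean has middle eigenvalue 2.

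The proof below covers every eigenvalue and every $\phi\in[0,1]$, and dispenses with the interlacing theorem and with all of (i)–(iii). It chooses one vector and substitutes it in (5). The $i$th new eigenvalue is compared directly with the $i$th old one, so no pairing is needed. Repeated eigenvalues require no special treatment, and the positive definiteness of $H^*$ comes out as part of the conclusion.

## 4. Two theorems

Let $\lambda_1\ge\dots\ge\lambda_n$ and $\lambda_1^*\ge\dots\ge\lambda_n^*$ be the eigenvalues of $K$ and $K^*$.

**Definition:** *An updating formula has Property 1 if, for all positive definite $G$ and $H$ and all $\delta\ne0$, with $\gamma=G\delta$,*

$$\min(\lambda_i,1)\le\lambda_i^*\le\max(\lambda_i,1),\qquad i=1,\dots,n.\tag{6}$$

The left-hand inequality makes $H^*$ positive definite, so (6) applies again at the next step. Thus along any sequence of non-zero steps each ordered eigenvalue moves monotonically towards 1, in the weak sense. The same is then true of $\|K\|_2=\lambda_1$ and $\|K^{-1}\|_2=1/\lambda_n$. Also neither $|\lambda_i-1|$ nor $|\lambda_i^{-1}-1|$ can increase, and hence neither can the $L_2$ or Frobenius norms of $K-I$ and $K^{-1}-I$. As in Fletcher's paper, the property does not assert that the limit is 1. Indeed (2) and (3) show that repeating a step produces no further change.

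**Theorem 1** (Fletcher): *The formula* (1) *has Property 1 for every $\phi\in[0,1]$.*

**Proof:** Let $p_1,\dots,p_n$ and $p_1^*,\dots,p_n^*$ be orthonormal eigenvectors of $K$ and $K^*$, numbered like the eigenvalues. The value of either quadratic form at a unit vector is a weighted mean of the eigenvalues whose eigenvectors occur in the expansion of that vector. By (3) and symmetry, $p_j^*$ is orthogonal to $z$ whenever $\lambda_j^*\ne1$. Fix $i$. If $\lambda_i^*=1$ there is nothing to prove.

If $\lambda_i^*>1$, the span of $p_1^*,\dots,p_i^*$ is orthogonal to $z$. It has dimension $i$, so it contains a unit vector $u$ satisfying the $i-1$ homogeneous linear equations $p_j^Tu=0$, $j<i$. By (5),

$$\lambda_i^*\le u^TK^*u\le u^TKu\le\lambda_i.$$

If $\lambda_i^*<1$, the span of $p_i^*,\dots,p_n^*$ is orthogonal to $z$. It has dimension $n-i+1$, so it contains a unit vector $u$ whose associated vector $w$ satisfies the $n-i$ homogeneous linear equations $p_j^Tw=0$, $j>i$. By (5), and because $\lambda_i>0$,

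$$\lambda_i^*\ge u^TK^*u\ge w^TKw\ge\lambda_i\,w^Tw\ge\lambda_i.$$

In each case (6) holds. ∎

Since the proof concerns a single update, $\phi$ may be chosen afresh in $[0,1]$ at every iteration. Equation (4) also gives a quick verification of Fletcher's example showing that this interval cannot be enlarged.

**Theorem 2** (Fletcher): *If $n\ge2$ and $\phi\notin[0,1]$, the formula* (1) *does not have Property 1.*

**Proof:** Write $\phi=-\epsilon$ or $\phi=1+\epsilon$, where $\epsilon>0$ need not be small. For $n=2$ take

$$G=I,\qquad H=K=\begin{pmatrix}1+\epsilon&\sqrt\epsilon\\ \sqrt\epsilon&\epsilon\end{pmatrix},\qquad \delta=z=\begin{pmatrix}0\\1\end{pmatrix}.$$

The determinant of $K$ is $\epsilon^2$ and its trace is $1+2\epsilon$, so both its eigenvalues lie in the open interval $(0,1+2\epsilon)$. So does 1, and (6) would therefore confine the eigenvalues of $K^*$ to this interval. But (3), together with (4) for $u=(1,0)^T$, gives $K^*=\operatorname{diag}(\epsilon+\phi,\,1)$, and $\epsilon+\phi$ is either $0$ or $1+2\epsilon$. For $n>2$, adjoin a unit diagonal block to $G$ and $H$, and zeros to $\delta$. ∎

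## 5. Acknowledgement

Both theorems, the transformation to $K$ and $z$, and the matrix used in Theorem 2 are taken from Fletcher (1970), whose proof for $\phi=0$ also exploits the eigenvector $z$. The vector $w$ is the minimiser in the classical variational description of a Schur complement. Choosing a test vector by counting dimensions is the familiar device behind the theorems of Courant–Fischer, Weyl and Cauchy (see Parlett, 1998). The contribution of this paper is only the direct passage from (3) and (5) to Property 1.
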